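# Anderson acceleration with approximate calculations: a direct proof of the backward error bound

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short proof of the backward error bound of Lupo Pasini and Laiu for Anderson acceleration with an inexact least-squares solve. The setting is theirs: a linear problem, an untruncated history of length $k$, and exact and perturbed least-squares matrices of full column rank. One chain of inequalities proves both of their theorems, with no auxiliary lemma and no matrix factorization. Under the same hypotheses it improves their bound by a factor $\sqrt{k}$, and the resulting constant is best possible. We also prove their forward error estimate for one mixing step without the perturbation theory of pseudoinverses, and remove the condition numbers from it.

**Abbreviations:** AA, Anderson acceleration; AAR, Alternating Anderson-Richardson; GMRES, generalized minimal residual method; LHS, left-hand side; RHS, right-hand side.

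## 1 Introduction

Anderson acceleration (AA) [1] improves a fixed-point iteration by mixing past iterates, with weights obtained from a least-squares problem. On large sparse linear systems, computing these weights can cost more than the iteration itself. The Alternating Anderson-Richardson (AAR) scheme [2, 3] therefore mixes only periodically. Further savings come from solving the least-squares problem inexactly, which raises the question of how much error can be tolerated.

Lupo Pasini and Laiu [4] addressed this question by adapting the analysis of inexact Krylov methods due to Simoncini and Szyld [5]. Their main result bounds the backward error when the least-squares problem has a perturbed left-hand side (LHS) [4, Theorem 1], and when the right-hand side (RHS) is perturbed too [4, Theorem 2]. Their proof solves the perturbed problem by a QR factorization and bounds each mixing coefficient. It then adds the errors column by column, and repeats the calculation for the perturbed RHS. A forward error estimate [4, Corollary 2] is derived from Wedin's perturbation theorem for pseudoinverses [6]. Barnafi and Lupo Pasini [7, Theorem 4.1] extended the backward bound to Lipschitz non-linear problems. Their proof, the shortest we know, is a condensed form of the same steps.

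We keep one ingredient of these proofs, namely that an orthogonal projection does not lengthen a vector, and dispense with solving for the coefficients. The hypothesis of [4] implies that, on every vector, the perturbation is at most a fixed multiple of the perturbed matrix. On the computed mixing vector, the perturbed matrix returns a projection of the RHS. These two observations are the whole proof. The earlier argument was already elementary, so the saving for the backward bound is modest, but the column-by-column summation that we remove also costs a factor $\sqrt{k}$. The saving is larger for the forward estimate, where expanding one square replaces Wedin's theorem. The identity used there is implicit in work of Xu [8] on orthogonal projections.

Section 2 recalls the iteration. Section 3 contains the proofs. Section 4 gives two examples, which those proofs do not use. The first shows that the constant is optimal. The second shows that a variant stated without proof in [4, Corollary 1] needs an additional hypothesis. Section 5 concludes.

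## 2 Fixed-point iteration

Throughout, $\|\cdot\|_2$ is the Euclidean norm or its induced matrix norm, and $\|\cdot\|_F$ is the Frobenius norm.

Let $A\in\mathbb{R}^{n\times n}$ be nonsingular. An iterate $\mathbf{x}^i$ for the system $A\mathbf{x}=\mathbf{b}$ has residual $\mathbf{r}^i=\mathbf{b}-A\mathbf{x}^i$. Fix a period $p\ge1$ and a relaxation parameter $\omega>0$. AAR starts with $\mathbf{x}^1=\mathbf{x}^0+\mathbf{r}^0$, and takes the Richardson step $\mathbf{x}^{k+1}=\mathbf{x}^k+\omega\mathbf{r}^k$ whenever $p$ does not divide $k$.

When $k$ is a positive multiple of $p$, the untruncated scheme, called *Full AAR*, forms

$$
X_k=[\mathbf{x}^1-\mathbf{x}^0,\ldots,\mathbf{x}^k-\mathbf{x}^{k-1}],\qquad
R_k=[\mathbf{r}^1-\mathbf{r}^0,\ldots,\mathbf{r}^k-\mathbf{r}^{k-1}]=-AX_k,
$$

and computes

$$
\mathbf{g}^k=\operatorname*{argmin}_{\mathbf{g}\in\mathbb{R}^k}\|R_k\mathbf{g}-\mathbf{r}^k\|_2,\qquad
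\overline{\mathbf{x}}^k=\mathbf{x}^k-X_k\mathbf{g}^k,\qquad
\mathbf{x}^{k+1}=\overline{\mathbf{x}}^k+\omega(\mathbf{b}-A\overline{\mathbf{x}}^k). \tag{1}
$$

The residual of $\overline{\mathbf{x}}^k$ is $\mathbf{r}^k-R_k\mathbf{g}^k$, and hence

$$
\mathbf{r}^{k+1}=(I-\omega A)(\mathbf{r}^k-R_k\mathbf{g}^k). \tag{2}
$$

Equation (2) holds for any mixing vector used in the update, whether or not it is the minimizer.

## 3 Stability analysis of approximate least-squares solves for AAR

Fix a mixing step $k$ of Full AAR. In the error model of [4], the $i$th column of $R_k$ is perturbed through a matrix $E_i\in\mathbb{R}^{n\times n}$:

$$
\mathcal{E}_k=-[E_1A(\mathbf{x}^1-\mathbf{x}^0),\ldots,E_kA(\mathbf{x}^k-\mathbf{x}^{k-1})],\qquad
\hat R_k=R_k+\mathcal{E}_k. \tag{3}
$$

The RHS becomes $\hat{\mathbf{r}}^k=\mathbf{r}^k+\delta\mathbf{r}^k$. The computed mixing vector and the backward error measure of [4] are

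$$
\hat{\mathbf{g}}^k=\operatorname*{argmin}_{\mathbf{g}\in\mathbb{R}^k}\|\hat R_k\mathbf{g}-\hat{\mathbf{r}}^k\|_2,\qquad
\delta_k=\|\mathcal{E}_k\hat{\mathbf{g}}^k\|_2 .
$$

We adopt the standing assumption of [4].

**Assumption 1.** Both $R_k$ and $\hat R_k$ have rank $k$.

We write

$$
\hat\sigma=\min_{\|\mathbf{g}\|_2=1}\|\hat R_k\mathbf{g}\|_2>0. \tag{4}
$$

In [4] this number appears as $\sigma_{\min}(\hat T_k)$, where $\hat T_k$ is the triangular QR factor of $\hat R_k$ and so has the same singular values. We also take $\mathbf{r}^k\neq\mathbf{0}$, since otherwise the system is already solved.

### 3.1 Backward stability with perturbed LHS and RHS

**Theorem 1.** *Let Assumption 1 hold, and let $\epsilon>0$ and $\theta\ge0$. Suppose that $\|\delta\mathbf{r}^k\|_2\le\theta\|\mathbf{r}^k\|_2$ and that*

$$
\|E_i\|_2\le\frac{\hat\sigma}{k}\,\frac{1}{\|\mathbf{r}^k\|_2}\,\frac{1}{\|\mathbf{x}^i-\mathbf{x}^{i-1}\|_2}\,\frac{\epsilon}{1+\theta},\qquad i=1,\ldots,k. \tag{5}
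$$

*Then $\delta_k\le\|A\|_2\,\epsilon/\sqrt{k}$.*

*Proof.* Put $\eta=\|A\|_2\,\epsilon\big/\big(\sqrt{k}\,(1+\theta)\|\mathbf{r}^k\|_2\big)$. By (3) and (5), each of the $k$ columns of $\mathcal{E}_k$ has norm at most $\eta\hat\sigma/\sqrt{k}$, so $\|\mathcal{E}_k\|_2\le\|\mathcal{E}_k\|_F\le\eta\hat\sigma$. By (4), and because $\hat R_k\hat{\mathbf{g}}^k$ is the orthogonal projection of $\hat{\mathbf{r}}^k$ onto the range of $\hat R_k$,

$$
\delta_k\le\eta\,\hat\sigma\|\hat{\mathbf{g}}^k\|_2
\le\eta\|\hat R_k\hat{\mathbf{g}}^k\|_2
\le\eta\|\hat{\mathbf{r}}^k\|_2
\le\eta(1+\theta)\|\mathbf{r}^k\|_2
=\frac{\|A\|_2\,\epsilon}{\sqrt{k}}.\qquad\square
$$

**Remark 1.** For $\theta=0$ the hypotheses are exactly those of [4, Theorem 1], and for $\theta=\epsilon$ they are exactly those of [4, Theorem 2]. The conclusion of both is $\delta_k\le\|A\|_2\epsilon$, so both follow. Applying Theorem 1 with $\sqrt{k}\,\epsilon$ in place of $\epsilon$ shows that this conclusion survives when the factor $1/k$ in (5) is relaxed to $1/\sqrt{k}$.

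**Remark 2.** Linearity was used only to bound the columns of $\mathcal{E}_k$. Suppose instead that the $i$th column has norm at most $t_i\hat\sigma/((1+\theta)\|\mathbf{r}^k\|_2)$, as in the Lipschitz setting of [7, Theorem 4.1]. The same chain gives $\delta_k\le(\sum_i t_i^2)^{1/2}$, in place of the bound $\sum_i t_i$ obtained there.

**Remark 3.** If $\|\mathbf{r}^k\|_2\le\|\mathbf{r}^i\|_2$ for $i=1,\ldots,k$, then replacing $\mathbf{r}^k$ by $\mathbf{r}^i$ in (5) only strengthens the hypothesis. This proves [4, Corollary 1] for such residual histories. Section 4.2 shows that the corollary can fail for other histories.

### 3.2 Forward error estimate

The bound on $\|\mathcal{E}_k\|_F$ also controls the next residual. Let $\tilde{\mathbf{r}}^{k+1}$ be the residual obtained when the update in (1) uses $\hat{\mathbf{g}}^k$ instead of $\mathbf{g}^k$. As in [4], set $\hat\kappa=\|R_k\|_2/\hat\sigma$.

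**Corollary 1.** *Under the hypotheses of Theorem 1,*

$$
\|\tilde{\mathbf{r}}^{k+1}-\mathbf{r}^{k+1}\|_2\le\|I-\omega A\|_2\left(\frac{\|A\|_2\,\epsilon}{\sqrt{k}}+\min\{1,\hat\kappa\}\,\theta\,\|\mathbf{r}^k\|_2\right). \tag{6}
$$

*Proof.* Write $B^\dagger=(B^TB)^{-1}B^T$ for a matrix $B$ of full column rank, and set

$$
P=R_kR_k^\dagger,\qquad \hat P=\hat R_k\hat R_k^\dagger,\qquad M=R_k\hat R_k^\dagger .
$$

The matrices $P$ and $\hat P$ are orthogonal projectors of rank $k$, and $PM=M=M\hat P$. Expanding the squares therefore gives

$$
\|M-P\|_F^2=\|M\|_F^2-2\operatorname{tr}M+k=\|M-\hat P\|_F^2=\|\mathcal{E}_k\hat R_k^\dagger\|_F^2. \tag{7}
$$

By (4), $\hat\sigma\|\hat R_k^\dagger\mathbf{y}\|_2\le\|\hat P\mathbf{y}\|_2\le\|\mathbf{y}\|_2$ for every $\mathbf{y}$. Hence $\|M\|_2\le\hat\kappa$, and (7) gives $\|M-P\|_2\le\|\mathcal{E}_k\|_F/\hat\sigma\le\eta$, with $\eta$ as in the proof of Theorem 1. Now

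$$
R_k(\hat{\mathbf{g}}^k-\mathbf{g}^k)=M\hat{\mathbf{r}}^k-P\mathbf{r}^k
=(M-P)\hat{\mathbf{r}}^k+P\,\delta\mathbf{r}^k
=(M-P)\mathbf{r}^k+M\,\delta\mathbf{r}^k .
$$

In each of the last two expressions, the first term has norm at most $\eta(1+\theta)\|\mathbf{r}^k\|_2=\|A\|_2\epsilon/\sqrt{k}$. The second terms have norms at most $\theta\|\mathbf{r}^k\|_2$ and $\hat\kappa\theta\|\mathbf{r}^k\|_2$, respectively. Taking the smaller bound and applying (2) yields (6). $\square$

**Remark 4.** For $\theta=\epsilon$, the bound in [4, Corollary 2] is

$$
C\big(\sqrt2\,\kappa\|A\|_2+\hat\kappa\|\mathbf{r}^k\|_2\big)\epsilon,
$$

where $C\ge\|I-\omega A\|_2$ and $\kappa\ge1$ is the condition number of $R_k$. It follows from (6) term by term. Conditioning still enters the hypothesis (5) through $\hat\sigma$, but it no longer amplifies the conclusion.

**Remark 5.** The equality of the outer terms in (7) also follows by comparing two formulas for $\|\hat P-P\|_F^2$ in [8, Lemma 2.3 and Corollary 2.1], which are derived there from singular value decompositions. The computation above does not rely on them.

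## 4 Examples

Both examples use the following runs of Full AAR. Let $\mathbf{e}_0,\ldots,\mathbf{e}_k$ be the canonical basis of $\mathbb{R}^{k+1}$, and let $\rho_0,\ldots,\rho_k>0$. Define $H$ by $H\mathbf{e}_{i-1}=(\rho_i/\rho_{i-1})\mathbf{e}_i$ for $1\le i\le k$ and $H\mathbf{e}_k=\mathbf{0}$. Then $A=I-H$ is nonsingular, and $\|A\|_2\le1+\max_i\rho_i/\rho_{i-1}$.

With $\mathbf{b}=\rho_0\mathbf{e}_0$, $\mathbf{x}^0=\mathbf{0}$, $\omega=1$ and $p=k$, we have

$$
\mathbf{r}^i=\rho_i\mathbf{e}_i,\qquad \mathbf{x}^i-\mathbf{x}^{i-1}=\rho_{i-1}\mathbf{e}_{i-1},\qquad 1\le i\le k .
$$

The columns $\mathbf{d}_i=\rho_i\mathbf{e}_i-\rho_{i-1}\mathbf{e}_{i-1}$ of $R_k$ are linearly independent. Any matrix $\mathcal{E}_k=[\mathbf{c}_1,\ldots,\mathbf{c}_k]$ has the form (3) with $E_i=\mathbf{c}_i\mathbf{d}_i^T/\|\mathbf{d}_i\|_2^2$. Since $\|\mathbf{d}_i\|_2\ge\rho_{i-1}$, this choice satisfies

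$$
\|E_i\|_2\,\|\mathbf{x}^i-\mathbf{x}^{i-1}\|_2\le\|\mathbf{c}_i\|_2. \tag{8}
$$

### 4.1 Optimality of the constant in Theorem 1

Fix $k\ge1$, $\epsilon>0$, $\theta\ge0$ and $0<\tau<1$. Take $\rho_i=\beta\tau^i$, with $\beta>0$ to be chosen. Let $\mathbf{w}$ be the unit vector in the direction of $\sum_{i=0}^k\tau^{k-i}\mathbf{e}_i$. It is orthogonal to every $\mathbf{d}_i$, and $\mathbf{w}^T\mathbf{e}_k\ge\sqrt{1-\tau^2}$. Set

$$
\mathbf{v}=\frac{(1,\ldots,1)^T}{\sqrt k}\in\mathbb{R}^k,\qquad
s=\sigma_{\min}(R_k),\qquad
\mathbf{u}=s\mathbf{w}-R_k\mathbf{v},
$$

and choose $\mathcal{E}_k=\mathbf{u}\mathbf{v}^T$ and $\delta\mathbf{r}^k=\theta\mathbf{r}^k$. Then

$$
\hat R_k\mathbf{g}=R_k(I-\mathbf{v}\mathbf{v}^T)\mathbf{g}+s(\mathbf{v}^T\mathbf{g})\mathbf{w}
$$

is a sum of two orthogonal vectors. Thus $\|\hat R_k\mathbf{g}\|_2\ge s\|\mathbf{g}\|_2$, with equality at $\mathbf{g}=\mathbf{v}$, and so $\hat\sigma=s$. Because $\mathbf{w}$ lies in the range of $\hat R_k$, we also have $s\,\mathbf{v}^T\hat{\mathbf{g}}^k=\mathbf{w}^T\hat R_k\hat{\mathbf{g}}^k=\mathbf{w}^T\hat{\mathbf{r}}^k$.

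The ratio $\|\mathbf{u}\|_2/s$ is positive and independent of $\beta$, so we can choose $\beta$ such that

$$
\epsilon=\sqrt{k}\,(1+\theta)\,\|\mathbf{r}^k\|_2\,\|\mathbf{u}\|_2/s .
$$

Each column of $\mathcal{E}_k$ has norm $\|\mathbf{u}\|_2/\sqrt{k}$, so (8) implies (5). Finally, since $\|A\|_2\le1+\tau$,

$$
\delta_k=\|\mathbf{u}\|_2\,|\mathbf{v}^T\hat{\mathbf{g}}^k|
=(\mathbf{w}^T\mathbf{e}_k)\frac{\epsilon}{\sqrt{k}}
\ge(1-\tau)\frac{\|A\|_2\,\epsilon}{\sqrt{k}}.
$$

Letting $\tau\to0$ shows that the constant $1/\sqrt{k}$ cannot be lowered for any $k$, $\epsilon$ or $\theta$.

### 4.2 Tolerances based on earlier residuals

Corollary 1 of [4] asserts that $\delta_k\le\|A\|_2\epsilon$ when $\delta\mathbf{r}^k=\mathbf{0}$ and

$$
\|E_i\|_2\,\|\mathbf{x}^i-\mathbf{x}^{i-1}\|_2\,\|\mathbf{r}^i\|_2\le\hat\sigma\epsilon/k,\qquad i=1,\ldots,k. \tag{9}
$$

Take $k=6$, $\rho_0=4^6$ and $\rho_i=2^i$ for $1\le i\le6$, so that $\|A\|_2\le3$. Choose $\mathcal{E}_6$ so that $\hat R_6=[\mathbf{e}_6,\mathbf{e}_1,\ldots,\mathbf{e}_5]$. Then $\hat\sigma=1$ and $\hat{\mathbf{g}}^6=(64,0,\ldots,0)^T$. The columns of $\mathcal{E}_6$ satisfy

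$$
4^6\le\|\mathbf{c}_1\|_2\le4^6+3,\qquad \|\mathbf{c}_i\|_2\le2^{i+1}\quad(2\le i\le6).
$$

Hence $\|\mathbf{c}_i\|_2\|\mathbf{r}^i\|_2\le3\cdot4^6$ for every $i$, and (8) gives (9) with $\epsilon=18\cdot4^6$. However,

$$
\delta_6=64\|\mathbf{c}_1\|_2\ge64\cdot4^6>54\cdot4^6\ge\|A\|_2\,\epsilon .
$$

Scaling $\mathbf{b}$ and $\hat R_6$ by a common factor gives the same failure for every $\epsilon>0$. A further hypothesis, such as the one in Remark 3, is therefore necessary. This example does not affect Theorems 1 and 2 or Corollary 2 of [4].

## 5 Conclusion and future development

For Full AAR on linear problems with full-rank least-squares matrices, both backward error theorems of [4] follow from one chain of inequalities, which also yields the optimal constant. One trace identity then gives a forward estimate that condition numbers do not amplify.

As in [4], these estimates concern a single mixing step, and the tolerance (5) involves quantities that become available only at that step. We make no claim about the heuristics used in practice to estimate them. Finding rigorous tolerances that can be evaluated cheaply when each column is formed is a natural next step.
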